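# The Price of Noise for Convex Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the smallest worst-case test error with which a target from an arbitrary convex class can be learned from $N$ examples with Gaussian noise. The inputs, the known noise variances and the test distribution are arbitrary. One packing formula gives the error within a factor $O(\log^2N)$ at every noise level. For symmetric classes the factor is $O(\log N)$, which cannot be improved, and the upper bound allows any sub-Gaussian noise.

For symmetric convex classes under worst-case sub-Gaussian noise, possibly dependent, we also characterize the error within an absolute constant. It is the least possible sum of a system's noiseless error and its sensitivity to the labels. A single system attains it without knowing the overall noise level. We apply the formula to the exchange of data against noise. For bounded convex classes with random inputs and independent noise at least as large as the signal, the optimal error depends, up to $O(\log^2N)$, only on the ratio of $N$ to the average noise variance.

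**Keywords:** Learning, Noise, Test Error, Minimax Bounds, Convexity, Optimal Recovery, Stability.

## 1 Introduction

A learning system can fail because its examples do not determine the target, or because their labels are inaccurate. Someone deciding what data to collect needs to know how these two effects combine.

Magdon-Ismail, Nicholson and Abu-Mostafa [1], motivated by financial data, proposed a general answer. They considered systems that respond continuously and without bias to changes in the labels, and bounded the test error by an expression of the form

$$\text{noiseless error}\;+\;\frac{C_1\overline{\sigma^2}}{N},\tag{1}$$

where $\overline{\sigma^2}$ is the average noise variance. For nonlinear systems their bound has an additional slack, on which $C_1$ depends. It does not say whether a different system could do much better.

The best attainable error is understood in several separate situations. These include noiseless data [2], error measured in the same norm in which the data are observed [3–8], estimation of one linear functional [9], and classes with suitable quadratic structure [10–13]. Rates valid at all noise levels were obtained for Besov classes only recently [14]. To our knowledge, no characterization has been available for a general convex class observed at general inputs.

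We give one, accurate up to logarithmic factors. We also prove a converse to the principle behind (1). For a symmetric convex class under worst-case sub-Gaussian noise, a bound of that form is always optimal up to a constant, provided that changes in the labels are measured in the right norm.

Section 2 poses the questions and section 3 states the main results. Section 4 applies them to the exchange of data against noise, and section 5 compares them with earlier work. The proofs are in the appendix.

## 2 Few Accurate Examples or Many Noisy Ones

A forecaster can often choose between a short, accurate record and a long, noisy one. The noise level may vary along the record, and future inputs may be distributed differently from past ones.

It is tempting to add the noiseless error to the classical statistical rate for the class. This can be badly wrong. Take the class $\{th:|t|\le1\}$, where $h>0$ has unit mean square and $h\le\sigma/\sqrt N$ outside a set of probability $N^{-2}$. One noiseless example identifies $t$, and a one-parameter class suggests the rate $\sigma^2/N$. Yet the sample will probably miss the exceptional set, and then no system has small worst-case error.

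We therefore ask three questions.

- What quantity determines the best test error for given inputs and noise levels?
- What kind of system attains it?
- When can more examples make up for more noise?

## 3 Impact of Noise on a Convex Model

### 3.1 The Learning Problem

The target $f$ belongs to a known nonempty convex set $\mathcal F$ of measurable functions on $\mathbf R^d$. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$. Linear models and balls of any norm or seminorm are symmetric. The classes of monotone functions and of convex functions are convex but not symmetric.

The data are

$$y_i=f(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,N.$$

In this section the inputs are fixed and arbitrary. The test error of $g$ is

$$\|g-f\|^2=\int(g-f)^2\,dQ,$$

where $Q$ is any test distribution under which the members of $\mathcal F$ are square integrable. A *learning system* $\mathcal A$ is a measurable, possibly randomized, map from the data to $L_2(Q)$. It may depend on $\mathcal F$ and $Q$.

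Fix noise levels $\sigma_i>0$ and put $\xi_i=\epsilon_i/\sigma_i$. We consider three noise models.

- **Gaussian (G):** $\xi$ is a standard Gaussian vector.
- **Sub-Gaussian (sg):** $\xi$ has any law with $\mathbb E e^{a\cdot\xi}\le e^{|a|^2/2}$ for all $a\in\mathbf R^N$.
- **Finite variance (var):** $\xi$ has any law with mean zero and covariance at most the identity.

The last two models do not require independence.

**Definition 3.1** *The optimal test error in a noise model is*

$$\mathcal E=\inf_{\mathcal A}\ \sup\ \mathbb E\|\mathcal A(\mathbf y)-f\|^2,$$

*where the supremum is over $f\in\mathcal F$ and over the noise laws in the model.*

Clearly $\mathcal E^{\rm G}\le\mathcal E^{\rm sg}\le\mathcal E^{\rm var}$. Throughout, $\ell=\log_2(2N)$, the letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.2 The Best Attainable Performance

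A *code* is a list $f_1,\dots,f_M$ of members of $\mathcal F$, with $M\ge2$. Let $\bar f$ be its average. Its separation, and its energy under a measure $\nu$ on the inputs, are

$$\delta=\min_{u\ne v}\|f_u-f_v\|,\qquad V_\nu=\frac1M\sum_{u=1}^M\int(f_u-\bar f)^2\,d\nu .$$

**Definition 3.2** *The packing error of $\nu$ is*

$$S(\nu)=\sup_{\text{codes}}\ \frac{\delta^2}{1+V_\nu/\log M}.\tag{2}$$

A code gives a large value when its members differ on test inputs, but differ too little on the training inputs to carry $\log M$ nats through the noise.

**Theorem 3.3** *Let $\mathcal F$ be convex and let $\nu=\sum_i\sigma_i^{-2}\delta_{\mathbf x_i}$.*

*(a) For Gaussian noise,*

$$\tfrac1{64}S(\nu)\le\mathcal E^{\rm G}\le36\,\ell^2S(\nu).$$

*(b) If $\mathcal F$ is also symmetric, then*

$$\tfrac1{64}S(\nu)\le\mathcal E^{\rm G}\le\mathcal E^{\rm sg}\le288\,\ell\,S(\nu).$$

*(c) Part (b) holds with any seminorm in place of $\|\cdot\|$, if $288\,\ell$ is replaced by $1152\,\ell^2$.*

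The lower bound is the classical one from Fano's inequality. The new statement is that, for a convex class, nothing else makes learning substantially harder. In particular, for a symmetric convex class, independent Gaussian noise is within $O(\log N)$ of the worst sub-Gaussian noise.

The constants do not depend on the dimension or size of $\mathcal F$, the noise levels, or the relation between the inputs and $Q$. The proof uses only that $f\mapsto f(\mathbf x_i)$ is linear, so it also covers linear inverse problems.

The factor $\ell$ in (b) is necessary (Proposition B.9). Without convexity, the formula can be too small by a power of $N$ (Proposition B.10).

### 3.3 The Systems That Attain It

**Definition 3.4** *Let $\rho\ge0$ and let $p$ be a seminorm on $\mathbf R^N$. A system is $(\rho,p)$-robust if, for all $f\in\mathcal F$ and all $e\in\mathbf R^N$,*

$$\big\|\mathcal A\big((f(\mathbf x_i)+e_i)_{i\le N}\big)-f\big\|\le\rho+p(e).$$

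This is a deterministic property. A system with noiseless test error at most $\rho^2$ on $\mathcal F$ that is continuous in the sense of [1] has it, with $p(e)$ a multiple of $\max_i|e_i|$.

**Theorem 3.5** *Let $\mathcal F$ be convex and symmetric, and let $\gamma$ have independent $N(0,\sigma_i^2)$ coordinates.*

*(a) The optimal test error satisfies*

$$\mathcal E^{\rm sg}\asymp\inf\big\{\rho^2+\mathbb E\,p(\gamma)^2:\ \text{some system is }(\rho,p)\text{-robust}\big\}.\tag{3}$$

*When finite, it is attained up to a constant by choosing $g\in\mathcal F$ to nearly minimize a suitable seminorm of the residuals $(y_i-g(\mathbf x_i))_{i\le N}$.*

*(b) The same holds for $\mathcal E^{\rm var}$, with all seminorms restricted to square roots of quadratic forms.*

*(c) Suppose the noise levels are $s\sigma_i$, where the $\sigma_i$ are known and $s$ is not. There is one system whose worst-case error under sub-Gaussian noise is at most $C\mathcal E^{\rm sg}(s)$ for every $s>0$.*

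When all $\sigma_i=\sigma$, the expression in (3) is $\rho^2+C_1\sigma^2/N$, with $C_1=N\,\mathbb E\,p(\gamma/\sigma)^2$. For least squares in a linear model, $\rho=0$ and $C_1=\operatorname{tr}(\Sigma\hat\Sigma^{-1})$. Here $\Sigma$ and $\hat\Sigma$ are the test and training second-moment matrices of the features, the latter assumed invertible. When they agree, $C_1$ is the number of parameters, as in [1].

For a general symmetric convex class, $\mathcal E^{\rm sg}$ is thus the lower envelope of bounds of the form (1), up to a constant. The best pair $(\rho,p)$ changes with the noise level. Ordinary least squares over a convex class can be far from optimal [15]. In the symmetric case, part (a) shows that changing the norm on the residuals repairs this.

## 4 Application to the Exchange of Data Against Noise

The energy $V_\nu$ is linear in $\nu$. It follows from (2) that $S$ is a convex function of $\nu$, and that $S(\nu/t)\le tS(\nu)$ for $t\ge1$.

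**Theorem 4.1** *Let $\mathcal F$ be convex. Let $X^1,\dots,X^k$ be lists of $N$ inputs each, and let $X$ be their concatenation. For every common noise level $\sigma>0$,*

$$\mathcal E^{\rm G}(X,\sqrt k\,\sigma)\le C\log^2(2kN)\cdot\frac1k\sum_{j=1}^k\mathcal E^{\rm G}(X^j,\sigma).$$

*If $\mathcal F$ is symmetric, one logarithm suffices and the left side may be replaced by $\mathcal E^{\rm sg}(X,\sqrt k\,\sigma)$.*

For independent, identically distributed inputs, this says that $k$ times as many examples with $k$ times the variance are never worse on average, apart from the logarithms. They can be much better, since they visit more of the input space.

When the noise dominates a bounded signal, the comparison goes both ways. Here we can use the noise model of [1]. The target is chosen first. The pairs $(\mathbf x_i,\epsilon_i)$ are then drawn independently, with $\mathbf x_i$ from a given distribution $P$, and

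$$\mathbb E[\epsilon_i\mid\mathbf x_i]=0,\qquad\mathbb E[\epsilon_i^2\mid\mathbf x_i]\le\sigma_i^2,\qquad\frac1N\sum_i\sigma_i^2\le\overline{\sigma^2}.$$

The learner knows $P$ and $\overline{\sigma^2}>0$, but neither the individual variances nor the noise laws. Let $\mathcal E_N(\overline{\sigma^2})$ be the optimal test error, with the expectation now including the inputs.

**Theorem 4.2** *Let $\mathcal F$ be convex, with $|f|\le1$ $P$-almost everywhere for every $f\in\mathcal F$. For every test distribution $Q$,*

$$\frac1{64}\,S\!\left(\frac{NP}{\overline{\sigma^2}}\right)\le\mathcal E_N(\overline{\sigma^2})\le576\,\ell^2\,S\!\left(\frac{NP}{1+\overline{\sigma^2}}\right).$$

For $\overline{\sigma^2}\ge1$, the two values of $S$ differ by at most a factor of two. Up to $O(\ell^2)$, the amount of data and the noise then matter only through $N/\overline{\sigma^2}$. This needs no smoothness and no relation between $P$ and $Q$.

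## 5 Conclusion

Formula (2) determines the optimal test error for every convex class under Gaussian noise, up to logarithmic factors. Formula (3) removes those factors for symmetric classes under worst-case sub-Gaussian noise.

Entropy characterizations of minimax rates go back to Le Cam [3], Birgé [4], and Yang and Barron [5]. Neykov [6] obtained a constant-factor result for all bounded convex sets in the Gaussian sequence model, and [7, 8] treat regression, including heavy-tailed noise. These results are sharper than ours in their own settings. They need the error metric to be comparable to the metric in which hypotheses can be distinguished. That comparison can fail at low noise, under a change of input distribution, and with indirect observations.

Donoho [9] allowed general convex classes and observation operators, but estimated a single linear functional. For estimating the whole target, sharp or nearly sharp results cover orthosymmetric quadratically convex sets [10], ellitopes and related sets [11], and ellipsoids with random observations [13]. The systems of Theorem 3.5 are close to the polyhedral estimates of Juditsky and Nemirovski [12], who proved near-optimality for particular families of sets. DeVore et al. [14] found constant-factor rates at all noise levels for Besov classes. Theorem 3.3 needs none of this additional structure.

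Our proofs borrow several ideas. Deriving an estimator by dualizing a lower bound is in the spirit of [9, 16]. The successive approximations resemble Dudley's chaining [17]. Bounding a conditional mean by an entropy is familiar from [18], and the use of additional Gaussian observations is related to stochastic localization [19, 20]. The step we add is to alternate quantization with conditional expectation. Quantization shortens the description of a random function. Conditional expectation then reduces its energy, while convexity keeps it in the class, so it can be quantized again.

We do not know whether one logarithm suffices in Theorem 3.3(a), or whether $\mathcal E^{\rm sg}/\mathcal E^{\rm G}$ is bounded. We have not characterized the error for independent heavy-tailed noise that is much smaller than the signal. Finally, we prove that the systems exist but make no claim that they can be computed efficiently.

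## Appendix

## A Definitions

Logarithms without a subscript are natural, and $H$ denotes entropy. We write $S=S(\nu)$ and $|f|^2=\int f^2d\nu$. For fixed inputs we divide the $i$th label by $\sigma_i$. The data become $y=Af+\xi$, where $Af=(f(\mathbf x_i)/\sigma_i)_{i\le N}$ and $|Af|=|f|$. The letter $G$ denotes a standard Gaussian vector.

Let $L$ be the least nonnegative integer with $N2^{-L}<12$. Then $L+1\le\ell$.

**Definition A.1** *Let $\mathcal F$ be convex and symmetric. For the model sg or var, let $\Omega$ be the supremum of $\mathbb E\|Z\|^2$ over finitely valued random elements $Z$ of $\mathcal F$ such that $Z$ and $-Z$ have the same law and the law of $AZ$ belongs to the model.*

Thus $\Omega$ measures how large a random target can be while its labels look like noise.

We use three published results.

**(F1)** If $\xi$ is in the sub-Gaussian model and $p$ is a seminorm, then $(\mathbb E\,p(\xi)^4)^{1/4}\le C\,\mathbb E\,p(G)$. This is the majorizing measure theorem together with the generic chaining tail bound [21, Chapter 2].

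**(F2)** If $p$ is a seminorm and $\Pr\{p(G)\le1\}\ge3/4$, then $\mathbb E\,p(G)^2\le C$. This follows from Borell's lemma [22].

**(F3)** Let $\theta$ be a finitely valued random vector, $W$ an independent standard Brownian motion, and $Y_t=t\theta+W_t$. Then [23]

$$I(\theta;Y_{[0,T]})=\frac12\int_0^T\mathbb E\big|\theta-\mathbb E[\theta\mid Y_{[0,t]}]\big|^2dt .$$

## B Proofs of Results

**Proposition B.1** *The lower bounds in Theorems 3.3 and 4.2 hold.*

PROOF: Use Gaussian noise, with variance $\overline{\sigma^2}$ and $\nu=NP/\overline{\sigma^2}$ in the case of Theorem 4.2. In both settings, the relative entropy between the data laws for targets $g$ and $h$ is $|g-h|^2/2$.

Given a code, put $t^2=\frac12(1+V_\nu/\log M)^{-1}$. Draw the target uniformly from the functions $\bar f+t(f_u-\bar f)\in\mathcal F$. The mutual information between the index and the data is at most $t^2V_\nu/2\le\frac14\log M$. By Fano's inequality, the error probability $\pi$ of any decoder satisfies

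$$\tfrac34\log M\le H_2(\pi)+\pi\log M,$$

where $H_2$ is the binary entropy. Since $H_2(1/8)<0.38<\frac58\log2$, we have $\pi>1/8$. Decoding to the nearest function shows that every system has average test error at least $\frac18(t\delta/2)^2$. Take the supremum over codes. ■

For the upper bounds in terms of $S$ we may assume $S<\infty$. A code with two members gives

$$\|g-h\|^2\le S\left(1+\frac{|g-h|^2}{4\log2}\right).$$

Hence, for random $g,h\in\mathcal F$ and $0<\tau\le1$,

$$\mathbb E|g-h|^2\le12/\tau\quad\Longrightarrow\quad\mathbb E\|g-h\|^2\le6S/\tau.\tag{4}$$

**Lemma B.2 (Quantization)** *Let $0<\tau\le1$ and $b\ge12$. Let $\mathcal G$ be a $\sigma$-field and $U$ a countably valued random variable. Let $m$ be $\mathcal G$-measurable and $m'$ be $(U,\mathcal G)$-measurable, both with values in the convex hull of a fixed finite subset of $\mathcal F$. Suppose $\mathbb E|m'-m|^2\le b/\tau$.*

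*Then there are a countably valued $(U,\mathcal G)$-measurable variable $U'$ and a $(U',\mathcal G)$-measurable random function $q$ such that*

$$H(U')\le b/4,\qquad\mathbb E\|m'-q\|^2\le36S/\tau .$$

PROOF: Write $m'=m'_U$, where each $m'_u$ is $\mathcal G$-measurable and lies in the same convex hull. Put

$$T_u=\max\Big\{1,\Big\lceil|m'_u-m|\sqrt{\tau/b}\,\Big\rceil\Big\},\qquad w_u=m+\frac{m'_u-m}{T_u}.$$

Then $w_u\in\mathcal F$ and $|w_u-m|^2\le b/\tau$. The variable $T=T_U$ is at most $1+|m'-m|\sqrt{\tau/b}$, so $\mathbb ET^2\le4$.

Let $r=3\sqrt{S/\tau}$. Go through the $w_u$ in a fixed order, keeping each one whose $\|\cdot\|$-distance from all those already kept exceeds $r$. The resulting list is $\mathcal G$-measurable.

If $M=\lceil e^{b/8}\rceil$ functions were kept, they would form a code with $\delta^2>9S/\tau$ and $V_\nu\le b/\tau$. Then $1+V_\nu/\log M\le9/\tau$, contradicting (2). So fewer than $e^{b/8}$ functions are kept.

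Let $K$ be the position in the list of the first kept function $w^{(K)}$ within distance $r$ of $w_U$. Set

$$U'=(T,K),\qquad q=m+T(w^{(K)}-m).$$

Then $\|m'-q\|\le Tr$, which gives the error bound. Comparison with the distribution $(2^{-t})_{t\ge1}$ gives $H(T)\le(\log2)\,\mathbb ET\le\log4$. Hence $H(U')\le\log4+b/8\le b/4$. ■

We first treat symmetric classes.

**Proposition B.3** *In the sub-Gaussian model, $\Omega\le36\,\ell S$. If $\|\cdot\|$ is an arbitrary seminorm, then $\Omega\le144\,\ell^2S$.*

PROOF: Let $Z$ be as in Definition A.1. The covariance of $AZ$ is at most the identity, so $\mathbb E|Z|^2\le N$.

Let $\mu$ be the conditional mean of $AZ$ on an event of probability $\pi>0$. Jensen's inequality gives

$$\pi e^{|\mu|^2}\le\mathbb Ee^{\mu\cdot AZ}\le e^{|\mu|^2/2},$$

so $|\mu|^2\le2\log(1/\pi)$. Consequently, for every discrete variable $U$,

$$\mathbb E\big|\mathbb E[Z\mid U]\big|^2\le2H(U).\tag{5}$$

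We construct $U_0=Z,U_1,\dots,U_L$, each a function of its predecessor, such that $Z_j=\mathbb E[Z\mid U_j]$ satisfies $\mathbb E|Z_j|^2\le N2^{-j}$. By convexity, each $Z_j$ lies in $\mathcal F$.

Given $U_j$ with $j<L$, apply Lemma B.2 with trivial $\mathcal G$ and

$$m=0,\qquad m'=Z_j,\qquad\tau=1,\qquad b=N2^{-j}.$$

Take $U_{j+1}=U'$. By (5), $\mathbb E|Z_{j+1}|^2\le b/2$, as required.

Since $Z_{j+1}=\mathbb E[Z_j\mid U_{j+1}]$ is an orthogonal projection,

$$\mathbb E\|Z_j\|^2-\mathbb E\|Z_{j+1}\|^2=\mathbb E\|Z_j-Z_{j+1}\|^2\le\mathbb E\|Z_j-q\|^2\le36S.$$

By (4), $\mathbb E\|Z_L\|^2\le6S$. Summing gives $\mathbb E\|Z\|^2\le(36L+6)S\le36\,\ell S$.

For a general seminorm, write

$$Z_j-Z_{j+1}=(Z_j-q)-\mathbb E[Z_j-q\mid U_{j+1}].$$

Its root mean square seminorm is at most $12\sqrt S$. The triangle inequality gives $\sqrt\Omega\le12L\sqrt S+\sqrt{6S}\le12\,\ell\sqrt S$. ■

**Proposition B.4** *Let $\mathcal F$ be convex and symmetric, and let $\|\cdot\|$ be any seminorm. In each of the models sg and var,*

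$$\Omega/4\le\mathcal E\le8\Omega.$$

*If $\Omega<\infty$, there is an even convex $\psi:\mathbf R^N\to[0,\infty)$, with $\psi(0)=0$ and $\mathbb E\psi(\xi)\le1$ for every noise in the model, such that*

$$\|h\|^2\le\Omega\,\big(1+\psi(Ah)\big)\qquad\text{for all }h\in\mathcal F.\tag{6}$$

*In the model var, $\psi$ can be taken to be a quadratic form.*

PROOF: *Lower bound.* Let $Z$ be as in Definition A.1. The target $0$ with noise $AZ$ gives the same data law as the random target $Z$ with no noise. Both noises belong to the model, and

$$\mathbb E\|\mathcal A(AZ)\|^2+\mathbb E\|\mathcal A(AZ)-Z\|^2\ge\tfrac12\mathbb E\|Z\|^2.$$

Hence $\mathcal E\ge\Omega/4$.

*Construction of $\psi$.* For var, let $\Psi$ be the set of positive semidefinite quadratic forms with trace at most one. For sg, let $\Psi$ consist of all even convex $\psi:\mathbf R^N\to[0,\infty)$ with $\psi(0)=0$ and $\mathbb E\psi(\xi)\le1$ throughout the model.

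In both cases $\Psi$ is convex and is compact under locally uniform convergence. To check this for sg, note that $\psi(y)$ is at most the average of $\psi$ over the unit ball around $y$. The bound $\mathbb E\psi(G)\le1$ therefore makes $\Psi$ locally uniformly bounded, and hence locally equi-Lipschitz. It is closed by Fatou's lemma.

A symmetric, finitely valued vector $\zeta$ with $\mathbb E\psi(\zeta)\le1$ for all $\psi\in\Psi$ belongs to the model. To see this, test it for each $a\ne0$ against

$$\frac{(a\cdot y)^2}{|a|^2}\quad\text{(var)},\qquad\frac{\cosh(a\cdot y)-1}{e^{|a|^2/2}-1}\quad\text{(sg)}.$$

Now let $Z$ have any distribution on a finite set $\mathcal F_0\subset\mathcal F$, and put $t=\max_{\psi\in\Psi}\mathbb E\psi(AZ)$. Multiply $Z$ by an independent random sign, and independently replace it by $0$ with probability $1-1/\max(1,t)$. The result qualifies for Definition A.1. Thus $\mathbb E\|Z\|^2\le\Omega(1+t)$, that is,

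$$\min_{\psi\in\Psi}\mathbb E\big[\|Z\|^2-\Omega\,\psi(AZ)\big]\le\Omega .$$

By the finite-dimensional minimax theorem, some $\psi\in\Psi$ satisfies (6) on $\mathcal F_0$. By compactness of $\Psi$, some $\psi$ satisfies it on all of $\mathcal F$.

*Upper bound.* Fix a sequence $(g_k)$ in $\mathcal F$ with $(Ag_k)$ dense in $A\mathcal F$, and fix $\eta>0$. Output the first $g=g_k$ for which $\psi(y-Ag)$ is within $\eta$ of its infimum over $\mathcal F$. The function $h=(g-f)/2$ lies in $\mathcal F$, and

$$\psi(Ah)\le\tfrac12\psi(y-Af)+\tfrac12\psi(y-Ag)\le\psi(\xi)+\eta/2.$$

By (6), $\mathbb E\|g-f\|^2\le4\Omega(2+\eta/2)$. Let $\eta\to0$. ■

Propositions B.1, B.3 and B.4 prove parts (b) and (c) of Theorem 3.3.

**Proposition B.5** *Theorem 3.5 holds.*

PROOF: *Parts (a) and (b).* A $(\rho,p)$-robust system has test error at most $2\rho^2+2\mathbb E\,p(\xi)^2$. In the model sg, (F1) gives $\mathbb E\,p(\xi)^2\le C\,\mathbb E\,p(G)^2$. In the model var, $\mathbb E\,p(\xi)^2\le\mathbb E\,p(G)^2$ whenever $p^2$ is a quadratic form. This proves one direction.

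For the other, assume $\mathcal E<\infty$, so that $\Omega\le4\mathcal E$ is finite. Let $p_0$ be the seminorm with unit ball $\{\psi\le4\}$. Its square is a quadratic form if $\psi$ is. Markov's inequality and (F2) give $\mathbb E\,p_0(G)^2\le C$. Applying (6) to $h/\max\{1,p_0(Ah)\}$ gives

$$\|h\|\le\sqrt{5\Omega}\,\max\{1,p_0(Ah)\}\qquad(h\in\mathcal F).\tag{7}$$

Output the first $g=g_k$ that minimizes $p_0(y-Ag)$ to within $1$. If $y=Af+e$, then $h=(g-f)/2$ has $p_0(Ah)\le p_0(e)+\frac12$. By (7), the system is $(\rho,\rho p_0)$-robust with $\rho=2\sqrt{5\Omega}$. So the infimum in (3) is at most $C\Omega\le4C\mathcal E$.

*Part (c).* The data are now $y=Af+s\xi$. Let $\Omega(s)$ be the quantity in Definition A.1 with $AZ/s$ sub-Gaussian. It is nondecreasing, and scaling $Z$ shows that $\Omega(ts)\le t^2\Omega(s)$ for $t\ge1$. It is therefore finite for all $s$ or for none, and we may assume the former.

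For each integer $j$, the construction above at level $2^j$ gives a seminorm $p_j$ with $\mathbb E\,p_j(G)\le C2^{-j}$ and

$$h\in\mathcal F,\quad p_j(Ah)\le1\quad\Longrightarrow\quad\|h\|^2\le5\Omega(2^j).$$

Put $q_j=\sum_{i\ge j}p_i$. By (F1), $(\mathbb E\,q_j(\xi)^4)^{1/4}\le C2^{-j}$. In particular $q_j$ is finite on a subspace of full Gaussian measure, hence everywhere. The seminorms $q_j$ decrease to zero as $j\to\infty$. For $g,g'\in\mathcal F$,

$$q_j(y-Ag)<1,\quad q_j(y-Ag')<1\quad\Longrightarrow\quad\|g-g'\|^2\le20\,\Omega(2^j).\tag{8}$$

Call $j$ *feasible* if $q_j(y-Ag_k)<1$ for some $k$, and let $g^{(j)}$ be the first such $g_k$. All large $j$ are feasible, as is every integer above a feasible one.

Let $\omega=\inf_s\Omega(s)$. If $\omega>0$, fix $j_0$ with $\Omega(2^{j_0})\le2\omega$. Otherwise put $j_0=-\infty$. Output $g^{(j)}$ for the least feasible $j\ge j_0$. If there is no least one, then $\omega=0$, and (8) shows that $g^{(j)}$ converges in $L_2(Q)$ as $j\to-\infty$. In that case output the limit. This system does not use $s$.

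Let $j_1=\max\{j_0,\lceil\log_2s\rceil\}$, so that $\Omega(2^{j_1})\le4\Omega(s)$. Let $J$ be the least $j\ge j_1$ with $q_j(s\xi)<1$. By density, $J$ is feasible. By (8), the squared error is at most

$$20\,\Omega(2^J)\le80\cdot4^{J-j_1}\,\Omega(s).$$

Markov's inequality gives $\Pr\{J>j_1+r\}\le C\,16^{-r}$ for integers $r\ge0$. The expected error is therefore at most $C\Omega(s)\le4C\mathcal E^{\rm sg}(s)$. ■

Without symmetry we can no longer center the argument at zero. We center it at a posterior mean instead, and use fresh data at each step. The following form of the minimax theorem is standard.

**Lemma B.6** *Consider data laws $P_\theta$ with targets $f_\theta\in L_2(Q)$, all absolutely continuous with respect to one member $P_{\theta_0}$. If every finitely supported prior has Bayes test error at most $r$, then the minimax test error is at most $r$.*

PROOF: Fix $r'>r$. Let $D_\theta$ be the set of rules in $L_2(P_{\theta_0};L_2(Q))$ whose error at $\theta$ is at most $r'$. It is convex, and closed by Fatou's lemma, so it is weakly closed. The set $D_{\theta_0}$ is bounded, so it is weakly compact.

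Suppose finitely many of these sets, including $D_{\theta_0}$, had empty intersection. Consider the convex set of vectors that dominate the vector of errors of some rule at these parameters. Separating it from the open orthant below $(r',\dots,r')$ gives a prior under which every rule with finite errors has average error at least $r'$. The posterior mean is bounded and has average error at most $r$, a contradiction. So all the sets have a common point. ■

For a finitely valued random target $f\in\mathcal F$ and a filtration $(\mathcal G_t)$, write

$$m_t=\mathbb E[f\mid\mathcal G_t],\qquad m_t^U=\mathbb E[f\mid U,\mathcal G_t].$$

**Lemma B.7** *Let $0<\tau\le1$ and $\Delta>0$, and suppose $\mathbb E|f-m_{t_0}|^2\le N/\tau$. Suppose also that, whenever $t_0\le t\le t_0+(L-1)\Delta$ and $U$ is countably valued and $(f,\mathcal G_t)$-measurable, there is $t'\in[t,t+\Delta]$ with*

$$\mathbb E|m_{t'}^U-m_{t'}|^2\le2H(U)/\tau.\tag{9}$$

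*Then $\mathbb E\|f-m_{t_0+L\Delta}\|^2\le36\,\ell S/\tau$.*

PROOF: We construct times $t_j\le t_0+j\Delta$ and $(f,\mathcal G_{t_j})$-measurable variables $U_j$ such that

$$\mathbb E|m_{t_j}^{U_j}-m_{t_j}|^2\le N2^{-j}/\tau,\qquad\mathbb E\|f-m_{t_j}^{U_j}\|^2\le36jS/\tau.$$

Start with $U_0=f$. For $j<L$, apply Lemma B.2 with

$$\mathcal G=\mathcal G_{t_j},\qquad m=m_{t_j},\qquad m'=m_{t_j}^{U_j},\qquad b=N2^{-j}.$$

Put $U_{j+1}=U'$ and choose $t_{j+1}$ by (9). This gives the first inequality at $j+1$.

Since $q$ is $(U_j,\mathcal G_{t_j})$-measurable,

$$\mathbb E\|f-q\|^2=\mathbb E\|f-m'\|^2+\mathbb E\|m'-q\|^2\le36(j+1)S/\tau.$$

It is also $(U_{j+1},\mathcal G_{t_{j+1}})$-measurable, so the corresponding conditional mean does at least as well. This gives the second inequality.

At $j=L$, orthogonality and (4) give $\mathbb E\|f-m_{t_L}\|^2\le(36L+6)S/\tau$. Further conditioning cannot increase this error. ■

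**Proposition B.8** *Theorems 3.3(a), 4.1 and 4.2 hold.*

PROOF: *Theorem 3.3(a).* Fix a finitely supported prior. Let $Y_t=tAf+W_t$, and let $\mathcal G_t$ be generated by the path up to time $t$. The endpoint $Y_1$ has the law of the data and is sufficient for the path on $[0,1]$. So the Bayes error is $\mathbb E\|f-m_1\|^2$.

Take $t_0=\Delta=\tau=1/\ell$. Comparison with the estimate $Y_\tau/\tau$ of $Af$ gives $\mathbb E|f-m_\tau|^2\le N/\tau$.

Let $U$ be $(f,\mathcal G_t)$-measurable, and let $Y'$ denote the increments of $Y$ on $[t,t+\tau]$. The Brownian increments there are independent of $(f,\mathcal G_t,U)$. Apply (F3) conditionally on $\mathcal G_t$, and then conditionally on $(U,\mathcal G_t)$. Subtracting gives

$$\begin{aligned}\frac12\int_t^{t+\tau}\mathbb E|m_s^U-m_s|^2\,ds&=I(f;Y'\mid\mathcal G_t)-I(f;Y'\mid U,\mathcal G_t)\\&=I(U;Y'\mid\mathcal G_t)\le H(U).\end{aligned}$$

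This proves (9). As $t_0+L\Delta\le1$, Lemma B.7 bounds the Bayes error by $36\,\ell^2S$. Apply Lemma B.6.

*Theorem 4.1.* The measure $\nu$ of the pooled data is the average of the measures $\nu_j$ of the $k$ lists. Convexity of $S$ and Proposition B.1 give

$$S(\nu)\le\frac1k\sum_jS(\nu_j)\le\frac{64}k\sum_j\mathcal E^{\rm G}(X^j,\sigma).$$

Now apply the upper bounds of Theorem 3.3 to the $kN$ pooled examples.

*Theorem 4.2.* Put $v=1+\overline{\sigma^2}$ and $\nu=NP/v$. Shuffle the examples uniformly. Round each label at random to an adjacent integer, preserving its mean. This adds at most $1/4$ to its second moment.

After this processing, every data law is dominated by the law obtained from one fixed target with Gaussian noise. By Lemma B.6, it suffices to consider a finitely supported prior on the target and the noise laws.

Let $\mathcal G_t$ be generated by the first $t$ processed examples, where $t\le N/2$. Condition on the target, the noise laws, these examples and their original indices. The next example $(\mathbf x,y)$ has $\mathbf x\sim P$. Given $\mathbf x$, its label has mean $f(\mathbf x)$ and second moment at most

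$$1+\frac14+\frac{N\overline{\sigma^2}}{N-t}\le2v.$$

Let $U$ be $(f,\mathcal G_t)$-measurable. Let $\alpha$ and $\beta$ be the conditional laws of $y$ given $(\mathbf x,U,\mathcal G_t)$ and given $(\mathbf x,\mathcal G_t)$. Their means are $m_t^U(\mathbf x)$ and $m_t(\mathbf x)$, and both have second moment at most $2v$. By Cauchy–Schwarz, and because squared Hellinger distance is at most relative entropy,

$$\begin{aligned}\big(m_t^U(\mathbf x)-m_t(\mathbf x)\big)^2&\le\sum_y(\sqrt{\alpha_y}-\sqrt{\beta_y})^2\ \sum_yy^2(\sqrt{\alpha_y}+\sqrt{\beta_y})^2\\&\le8v\,D(\alpha\|\beta).\end{aligned}$$

Taking expectations,

$$\mathbb E|m_t^U-m_t|^2\le8N\,I\big(U;(\mathbf x,y)\mid\mathcal G_t\big).\tag{10}$$

Take $t_0=0$ and $\tau=1/(16\ell)$. Boundedness gives $\mathbb E|f-m_0|^2\le N$. If $L=0$, Lemma B.7 needs nothing more.

Otherwise put $\Delta=\lfloor N/(2L)\rfloor\ge N/(4L)$. Over $\Delta$ consecutive examples, the information terms in (10) sum to at most $H(U)$. So at some time $t'$ among them,

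$$\mathbb E|m_{t'}^U-m_{t'}|^2\le8NH(U)/\Delta\le32LH(U)\le2H(U)/\tau.$$

Since $L\Delta\le N/2$, Lemma B.7 applies and bounds the Bayes error by $576\,\ell^2S$. ■

**Proposition B.9** *For every $n\ge1$ there is a symmetric convex problem with $N=2^n-1$ inputs for which $\mathcal E^{\rm G}\ge c$ and $S\le12/n$.*

PROOF: Take $N$ distinct inputs and $\sigma_i=1$. Let $\mathcal F$ consist of all functions on these inputs with values in $[-1,1]$. Divide the inputs into blocks of sizes $2^{j-1}$, for $j=1,\dots,n$. Let $Q$ give each block mass $1/n$, spread uniformly.

If the target values are independent random signs, the Bayes error at each input is the same positive constant. So $\mathcal E^{\rm G}\ge c$.

Given a code, let $J$ be the largest integer in $[0,n]$ with $2^{2^J}\le M$. For each input in a block $j\le J$, divide $[-1,1]$ into $2^{J-j}$ equal intervals. This partitions $\mathcal F$ into $2^{2^J-J-1}\le M/2$ cells.

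More than $M/2$ members of the code satisfy $|f_u-\bar f|^2\le2V_\nu$, so two of them share a cell. The first $J$ blocks contribute at most $16/(3n)$ to their squared test distance. If $J<n$, the remaining blocks contribute at most $8V_\nu2^{-J}/n$, and $2^{-J}<2\log2/\log M$. Hence

$$\delta^2\le\frac{12}n\left(1+\frac{V_\nu}{\log M}\right).\qquad■$$

**Proposition B.10** *For every $N$ there is a nonconvex class with $\mathcal E^{\rm G}\ge c$ and $S\le3/\sqrt N$.*

PROOF: Take distinct inputs and $\sigma_i=1$, and let $Q$ be the point mass at a further input $\mathbf x_0$. Let $\mathcal F$ consist of the zero function and all functions with $f(\mathbf x_0)=1$ and $f(\mathbf x_i)=\pm N^{-1/4}$.

A code with positive separation has $M=2$, $\delta=1$ and $V_\nu=\sqrt N/4$. This gives the bound on $S$.

Give the signs the uniform distribution. The $\chi^2$-divergence of the resulting data law from pure noise is $\cosh(N^{-1/2})^N-1\le e^{1/2}-1$. The total variation distance is therefore below $1/2$, so every estimate of $f(\mathbf x_0)$ has worst-case mean squared error at least $c$. ■
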